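# Controlling Overlapping Errors Simultaneously with a PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound of Adams, Shawe-Taylor and Guedj controls all weightings of $M$ error types from $m$ examples with an overhead of about $\frac{M-1}{2}\ln m$, provided the types are disjoint. Splitting $d$ overlapping types into disjoint pieces can produce $M=2^d$. We ask whether disjointness matters, and show that $M$ can be replaced by the *linear dimension* of the family of weightings, which here is at most $d+1$. For all $m\ge M$ this costs at most $0.76(M-1)$ additional nats. As $m\to\infty$ the additional cost vanishes, uniformly over all families and data distributions, so disjoint types are asymptotically the worst case. We also give a version whose overhead is free of $m$ and has the exponent predicted by Wilks' theorem. The proofs rest on an inequality for polynomials, obtained by letting the weightings take complex values.

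## 1 Introduction

PAC-Bayes theory provides generalisation bounds for randomised predictors (McAllester, 1999; Seeger, 2002; Maurer, 2004), most of which certify a single risk. Adams et al. (2024) certify a whole vector of risks. They partition the prediction–label pairs into $M$ error types and bound the KL-divergence between the empirical and true distributions over the types. One inequality then covers every assignment of costs, including those chosen after training.

The errors one wishes to track need not form a partition. Suppose a model screens each patient for twenty conditions, and the cost of misdiagnosing each condition is not yet known. Any subset of the twenty errors can occur together. A partition able to express all cost assignments therefore has $2^{20}$ cells, although the costs have only twenty degrees of freedom. Which of these two numbers should the bound pay for? If the second, are overlapping types more expensive than disjoint ones?

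**A framework of overlapping error types.** We replace the partition by any $M$-dimensional vector space $\mathcal L$ of loss functions that contains the constants. For a partition, $\mathcal L$ is spanned by the indicators of the cells. For overlapping events $E_1,\dots,E_d$, it is spanned by $1,\mathbf 1_{E_1},\dots,\mathbf 1_{E_d}$. Real-valued losses can be included without discretisation.

The proof of Adams et al. reduces to a multinomial distribution, which is the worst case among distributions on a simplex with a given mean. A cube has no such single worst case, so a different argument is needed.

**Relation to previous results.** The space spanned by $1$ and one bounded loss is treated by Jang et al. (2023). In that case their constant is smaller than ours, and their bound is time-uniform. Their method draws on universal portfolios, whose regret is $\frac d2\ln m+O(1)$ when the admissible bets form a $d$-dimensional simplex (Cover and Ordentlich, 1996). Ryu and Wornell (2024) apply such portfolios to simplex-valued observations and reduce other bounded vectors to that case, which retains only a simplex of bets.

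For a general $d$-dimensional convex set of bets, the standard volumetric argument gives $\ln\binom{m+d}{d}$, of order $d\ln m$ (see Blum and Kalai, 1999; Hazan et al., 2007; Agrawal et al., 2021). We halve this coefficient, with an explicit constant that does not depend on the set.

Agrawal (2020) bounds the moment generating function of the multinomial log-likelihood ratio by $(1-\lambda)^{-d}$, and notes the gap to the Wilks limit $(1-\lambda)^{-d/2}$. We obtain the exponent $d/2$, up to a factor $C^d$, for every linear family and sample size.

The expansion of minimax regret in terms of Fisher volume is due to Rissanen (1996), for a fixed regular model. We need an upper bound of that form which holds uniformly and without regularity conditions.

Two ideas come from complex analysis. Lemma 7(a) follows from the classical Cauchy–Fantappiè–Leray formula, which we reprove in the form needed. Our volume inequality is closely related to the description of the Monge–Ampère measure of a real convex body by Bedford and Taylor (1986) and Burns et al. (2010).

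**Outline.** Section 2 fixes notation and Section 3 states the results. Section 4 converts them into certificates and a training objective. Section 5 proves the main bound, Section 6 compares constants and Section 7 concludes. The two refinements are proved in the appendices.

## 2 Notation

Let $D$ be a distribution on $\mathcal X\times\mathcal Y$ and let $S\sim D^m$. A hypothesis $h$ maps each $x$ to a label (a *simple* hypothesis) or to a distribution over labels (a *soft* one). Let $\mu_D(h)$ be the law on $\mathcal Y^2$ of $(\hat y,y)$, where $(x,y)\sim D$ and $\hat y\sim h(x)$. Define $\mu_S(h)$ in the same way from the empirical distribution of $S$. Their averages over $h\sim Q$ are $\mu_D(Q)$ and $\mu_S(Q)$.

Throughout, $\mathcal L$ is a space of bounded measurable functions on $\mathcal Y^2$ that contains the constants and has dimension $M\ge2$. Define
$$
\mathrm{kl}_{\mathcal L}(\nu\|\mu):=\sup\Big\{\int\ln f\,d\nu-\ln\int f\,d\mu\ :\ f\in\mathcal L,\ \inf f>0\Big\}.
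$$
This depends on $\mu$ only through the risks $\int\ell\,d\mu$, $\ell\in\mathcal L$. It is jointly convex, so
$$
\mathrm{kl}_{\mathcal L}\big(\mu_S(Q)\|\mu_D(Q)\big)\le\overline{\mathrm{kl}}(Q):=\mathbb E_{h\sim Q}\,\mathrm{kl}_{\mathcal L}\big(\mu_S(h)\|\mu_D(h)\big).
$$

For a partition, the left side is the quantity $\mathrm{kl}(\boldsymbol R_S(Q)\|\boldsymbol R_D(Q))$ of Adams et al., by the Donsker–Varadhan formula. For $m\ge M$ they bound it by $\frac1m[\mathrm{KL}(Q\|P)+\ln(\xi(m,M)/\delta)]$, where $\xi$ is an explicit upper bound on
$$
\eta(m,M):=\frac{m!}{m^m}\sum_{k_1+\dots+k_M=m}\ \prod_{j=1}^M\frac{k_j^{k_j}}{k_j!}.
$$
We need only the leading term
$$
\xi_0(m,M):=\frac{\sqrt\pi\,(m/2)^{(M-1)/2}}{\Gamma(M/2)}\le\xi(m,M).
$$
For fixed $M$, both $\xi/\xi_0$ and $\eta/\xi_0$ tend to $1$ (for the latter see Xie and Barron, 2000).

A *linear model* on a probability space $(\Omega,\mu)$ is a subspace $V\subset L^1(\mu)$ of finite dimension $n=d+1$ that contains $1$ and is spanned by its set of densities
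$$
K:=\{p\in V:p\ge0,\ w(p)=1\},\qquad w(z):=\int z\,d\mu .
$$
The set $K$ is compact and convex. We fix representatives of a basis of $V$, so that for almost every $\omega$, evaluation at $\omega$ is a linear form that is non-negative on $K$. For independent $\omega_1,\dots,\omega_m\sim\mu$ and $z$ in the complexification $V_{\mathbb C}$, put
$$
F(z):=\prod_{i=1}^m z(\omega_i),\qquad T:=\ln\max_K F\ge0 .
$$
Note that $\mathbb E|F(z)|=\|z\|_1^m$. The quantity $\mathbb Ee^T$ is the Shtarkov sum of $K$. It equals $\eta(m,n)$ for a *partition model*, meaning one spanned by the indicators of a partition.

Finally, let $V_0:=\{v\in V:w(v)=0\}$. The Fisher information is the form $I_p(v):=\int v^2/p\,d\mu$ on $V_0$, and the Fisher volume is $J(V):=\int_{\operatorname{int}K}\sqrt{\det I_p}\,dp$. Interiors and boundaries are taken in $1+V_0$.

## 3 Main results

Fix $D$, a simple or soft hypothesis class, a prior $P$, $\delta\in(0,1)$ and $m\ge1$.

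**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all posteriors $Q$,*
$$
\overline{\mathrm{kl}}(Q)\le\frac1m\Big[\mathrm{KL}(Q\|P)+\ln\frac{\zeta(m,M)}{\delta}\Big],\qquad \zeta(m,M):=\frac{\sqrt\pi\,(2m+M/4)^{(M-1)/2}}{\Gamma(M/2)}.\tag{1}
$$

For $m\ge M$ we have $\zeta\le(9/2)^{(M-1)/2}\xi_0$, and hence $\ln\zeta\le\ln\xi+0.76(M-1)$. The next two theorems remove this excess in two regimes.

**Theorem 2.** *There are universal constants $C,c>0$ with the following properties.*

*(a) For each $\lambda\in(0,1)$, with probability at least $1-\delta$, for all $Q$,*
$$
\overline{\mathrm{kl}}(Q)\le\frac1{\lambda m}\Big[\mathrm{KL}(Q\|P)+\ln\frac1\delta+\frac{M-1}2\ln\frac C{1-\lambda}\Big].
$$

*(b) With probability at least $1-\delta$, inequality (1) holds with $\xi_0$ in place of $\zeta$ for all $Q$ satisfying $\mathrm{KL}(Q\|P)+\ln(1/\delta)+2M\le cm$.*

**Theorem 3.** *Theorem 1 holds with $\zeta$ replaced by $(1+C_Mm^{-1/7})\,\xi_0(m,M)$, where $C_M$ depends only on $M$. Conversely, even for disjoint types, the term $\ln(\zeta/\delta)$ in (1) cannot be replaced by any number smaller than $\ln\eta(m,M)$.*

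Thus the best overhead in (1), over all families of dimension $M$, lies between $\ln\xi-o(1)$ and $\ln(\xi/\delta)+o(1)$. All three theorems follow from a statement about linear models.

**Proposition 4.** *Every linear model of dimension $n=d+1\ge2$ satisfies the following, for all $m\ge1$.*

*(a) $\mathbb Ee^T\le\zeta(m,n)$.*

*(b) $\mathbb Ee^{\lambda T}\le(C/(1-\lambda))^{d/2}$ for all $\lambda\in(0,1)$, where $C\ge1$ is universal.*

*(c) $J(V)\le\pi^{n/2}/\Gamma(n/2)$, with equality if and only if $V$ is a partition model.*

*(d) $\mathbb Ee^T\le(m/2\pi)^{d/2}\big(J(V)+C_dm^{-1/7}\big)$, where $C_d$ depends only on $d$.*

The exponent in (b) is optimal. For a partition model, Wilks' theorem and Fatou's lemma give $\liminf_m\mathbb Ee^{\lambda T}\ge(1-\lambda)^{-d/2}$. By (c) and (d), every other linear model has $\mathbb Ee^T<\eta(m,n)$ for all sufficiently large $m$.

## 4 Construction of certificates and a training objective

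Suppose one of the theorems gives $\overline{\mathrm{kl}}(Q)\le B$. Take $f=s-\ell$ in the definition of $\mathrm{kl}_{\mathcal L}$. Then, simultaneously for all $\ell\in\mathcal L$ and all $s>\sup\ell$,
$$
\int\ell\,d\mu_D(Q)\le s-\exp\Big(\int\ln(s-\ell)\,d\mu_S(Q)-B\Big).\tag{2}
$$
The right side is a smooth function of $s$, $B$ and one empirical average. It can be minimised jointly over $s$ and $Q$.

Now let $\mathcal Y$ be finite and $\ell$ non-constant, and suppose the empirical confusion matrix $\boldsymbol u$ has positive entries. Set $s=-\mu^*$, where $\mu^*$ is the multiplier in Theorem 2 of Adams et al. Their formulas show that the right side of (2) is then $\boldsymbol\ell\cdot\mathrm{kl}^{-1}_{\boldsymbol\ell}(\boldsymbol u|B)$. So their certificate and training objective can be computed on the fully refined partition, while $B$ pays only for $\dim\mathcal L$.

## 5 Proof of the main bound

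We first deduce the theorems from Proposition 4. We then derive Proposition 4(a) from an inequality for polynomials, and prove that inequality.

### 5.1 Reduction to linear models

*Proof of Theorems 1–3.* Fix $h$, put $\mu=\mu_D(h)$, and let $V$ be the image of $\mathcal L$ in $L^1(\mu)$. Its elements are bounded, so it is a linear model of some dimension $n\le M$. If $n=1$ then $T=0$.

Draw $\hat y_i\sim h(x_i)$ independently, and let $\hat\nu$ be the empirical law of the pairs $\omega_i=(\hat y_i,y_i)$. Then $\mu_S(h)=\mathbb E[\hat\nu\mid S]$, and $m\,\mathrm{kl}_{\mathcal L}(\hat\nu\|\mu)\le T$ almost surely. Jensen's inequality gives, for $\lambda\in(0,1]$,
$$
\mathbb E_S\exp\big(\lambda m\,\mathrm{kl}_{\mathcal L}(\mu_S(h)\|\mu_D(h))\big)\le\mathbb Ee^{\lambda T}.
$$
Suppose the right side is at most $Z$ for every $h$. The usual combination of change of measure, Fubini's theorem and Markov's inequality shows that, with probability at least $1-\delta$,
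$$
\lambda m\,\overline{\mathrm{kl}}(Q)\le\mathrm{KL}(Q\|P)+\ln(Z/\delta)\quad\text{for all }Q.
$$

Theorem 1 follows from Proposition 4(a), because $\zeta$ increases with $n$. Indeed, Bernoulli's inequality and $\Gamma(\frac{n+1}2)\le\sqrt{n/2}\,\Gamma(\frac n2)$ give $\zeta(m,n+1)^2/\zeta(m,n)^2\ge1+4m/n$. Theorem 2(a) follows from Proposition 4(b). The upper bound in Theorem 3 follows from parts (c) and (d) when $n=M$, and from part (a) when $n<M$.

For Theorem 2(b), put $d=M-1$ and $1-\lambda=\epsilon:=d/(cm)$. We may assume $\epsilon\le1/2$, since otherwise no $Q$ qualifies. As $1/\lambda\le1+2\epsilon$, Theorem 2(a) gives, for every qualifying $Q$,
$$
m\,\overline{\mathrm{kl}}(Q)-\mathrm{KL}(Q\|P)-\ln\frac1\delta\le2d+(1+2\epsilon)\frac d2\ln\frac C\epsilon\le\frac d2\ln\frac md+\frac d2\ln(cC^2)+3d.
$$
Take $c=e^{-6}C^{-2}$ and use $\xi_0\ge(m/d)^{d/2}$.

For the converse in Theorem 3, let $\mathcal Y=[M]$ and let $x$ be uniform on $[M]^N$. Let $P$ be uniform on the hypotheses $h_k(x)=x_k$, and take the types $E_j=\{j\}\times\mathcal Y$. Then
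$$
\sup_Q\big[m\,\overline{\mathrm{kl}}(Q)-\mathrm{KL}(Q\|P)\big]=\ln\Big(\frac1N\sum_{k=1}^Ne^{T_k}\Big),
$$
where the $e^{T_k}$ are i.i.d. with mean $\eta(m,M)$. As $N\to\infty$ this tends to $\ln\eta(m,M)$ in probability. ∎

### 5.2 An inequality for polynomials

Let $w$ be a linear form on $\mathbb R^n$, where $n=d+1\ge2$. Let $W\subset\{w=1\}$ be a compact convex set that spans $\mathbb R^n$. Write $W^*$ for the cone of linear forms that are non-negative on $W$. It contains $w$ in its interior. For $z\in\mathbb C^n$ define
$$
U_W(z):=\sup\Big\{\sum_a|l_a(z)|\ :\ (l_a)\text{ a finite family in }W^*,\ \sum_al_a=w\Big\}.
$$
This is a complex norm. It satisfies $U_W\ge|w|$, and $U_W=1$ on $W$.

**Proposition 5.** *For each $m$ there is a measure $\Pi$ on $\{U_W=1\}$, of mass at most $\zeta(m,n)$, such that every homogeneous polynomial $f$ of degree $m$ satisfies*
$$
\max_W|f|\le\int|f|\,d\Pi .
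$$

To apply this we need a dual description of the norm.

**Lemma 6.** *For each $z\in\mathbb C^n$ there is $y\in\mathbb R^n$ with $w(y)=U_W(z)$ and $l(y)\ge|l(z)|$ for all $l\in W^*$.*

*Proof.* For $l\in W^*$, let $s(l)$ be the supremum of $\sum_a|l_a(z)|$ over all decompositions $l=\sum_al_a$ in $W^*$. It is finite because $z$ is a linear combination of points of $W$. It is superadditive and positively homogeneous, hence concave. Let $y$ be a supergradient of $s$ at the interior point $w$. Homogeneity gives $w(y)=s(w)$, and therefore $l(y)\ge s(l)\ge|l(z)|$. ∎

*Proof of Proposition 4(a).* Take $W=K$. Lemma 6 gives $|z|\le y$ almost everywhere, so $\|z\|_1\le U_K(z)$. Hence
$$
\mathbb E\max_KF\le\int\|z\|_1^m\,d\Pi\le\zeta(m,n).\qquad∎
$$

We prove Proposition 5 by smoothing $U_W$. For a complex norm $U$ that is smooth off the origin, let $g_{j\bar k}:=\partial_j\bar\partial_kU$ and
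$$
g_z(v):=\sum_{j,k}g_{j\bar k}(z)\,v_j\bar v_k,\qquad\Theta(z):=\sup_{v\ne0}\frac{|w(v)|^2}{g_z(v)}.
$$
Call $U$ *admissible* if $g$ is positive definite and $\Theta\le4U$.

**Lemma 7.** *Let $U$ be admissible. Then $d\gamma:=(2/\pi)^ne^{-U}\det g\,dz$ is a probability measure. Under $\gamma$, the variable $U$ has law $\mathrm{Gamma}(n)$ and is independent of $z/U$. The law $\sigma$ of $z/U$ has the following properties.*

*(a) For every $p\in\mathbb C^n$ and every homogeneous polynomial $f$ of degree $N$,*
$$
|f(p)|\le\binom{N+d}dU(p)^N\int|f|\,d\sigma .
$$

*(b) For every $j\ge1$,*
$$
\int|w|^{2j}d\sigma\le\chi_U\prod_{i=1}^j\frac{2i}{2i+d},\qquad\text{where }\chi_U:=1-\frac1{4n}\int(4U-\Theta)\,d\gamma\le1 .
$$

*Proof.* We sum over repeated indices and write $(g^{\bar kj})$ for the inverse matrix. Complex homogeneity gives $z_i\partial_iU=U/2$. Applying $\bar\partial_k$ shows that $g^{\bar kj}\bar\partial_kU=2z_j$. Since $g$ is a Jacobian matrix, its cofactors satisfy Piola's identity $\bar\partial_k(g^{\bar kj}\det g)=0$.

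Let $a$ and $b$ be smooth off the origin and positively homogeneous, of degrees at least $1$ and $0$ respectively. Integrating the divergence $\bar\partial_k(e^{-U}\det g\;g^{\bar kj}\,b\,\partial_ja)$ gives
$$
\int g^{\bar kj}\big(\partial_ja\,\bar\partial_kb+b\,\partial_j\bar\partial_ka\big)\,d\gamma=2\int b\,z_j\partial_ja\,d\gamma .\tag{3}
$$
There are no boundary terms, because the vector field is $O(|z|^{1-n})$ at the origin of $\mathbb R^{2n}$ and decays exponentially at infinity. This identity does not use the condition $\Theta\le4U$.

*Mass.* Let $U_t=(1-t)U+t|z|$ and $a=|z|-U$. The derivative in $t$ of the total mass is $\int(g^{\bar kj}\partial_j\bar\partial_ka-a)\,d\gamma_t$. It vanishes by (3) with $b=1$. For the Euclidean norm, $\det g=2^{-n-1}|z|^{-n}$ and the mass is $1$.

Since $\det g$ is homogeneous of degree $-n$, polar coordinates give the Gamma law and the independence. In particular $\int U^Nd\gamma=(N+d)!/d!$.

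*Part (a).* Put $A:=2p_i\partial_iU$. Its real part is the derivative of $U$ in the direction $p$, which is at most $U(p)$. Replacing $p$ by $e^{\mathrm i\theta}p$ shows that $|A|\le U(p)$.

We have $\bar\partial_kA=2p_ig_{i\bar k}$. So (3) with $a=f$ and $b=A^N$ reads
$$
\int fA^N\,d\gamma=\int(\partial_pf)A^{N-1}\,d\gamma,
$$
where $\partial_p=p_i\partial_i$. Iterating gives $\int fA^Nd\gamma=N!\,f(p)$. Now take absolute values and integrate out $U$.

*Part (b).* Identity (3) with $a=w^j$ and $b=\bar w^j$ gives
$$
\int|w|^{2j}d\gamma=\frac j2\int|w|^{2j-2}\,\Theta\,d\gamma\le2j\int|w|^{2j-2}\,U\,d\gamma .
$$
Integrating out $U$ yields $\int|w|^{2j}d\sigma\le\frac{2j}{2j+d}\int|w|^{2j-2}d\sigma$. For $j=1$, the equality in the display yields $\int|w|^2d\sigma=\frac2{2+d}\chi_U$. ∎

*Proof of Proposition 5.* The complex Hessian of a Hermitian norm $\|\cdot\|$ satisfies
$$
g_z(v)=\frac{\|v\|^2}{2\|z\|}-\frac{|\langle v,z\rangle|^2}{4\|z\|^3}\ge\frac{\|v\|^2}{4\|z\|}.\tag{4}
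$$
Suppose $\sum_al_a=w$. By (4) and Cauchy–Schwarz, the norm $\sum_a(|l_a(z)|^2+\epsilon^2|z|^2)^{1/2}$ is admissible.

If finitely many norms $U_\alpha$ are admissible and $q\ge2$, then so is $U=(\sum_\alpha U_\alpha^q)^{1/q}$. Indeed, convexity of the $\ell_q$ norm gives
$$
g_z(v)\ge\sum_\alpha\Big(\frac{U_\alpha}U\Big)^{q-1}\frac{|w(v)|^2}{4U_\alpha}=\frac{|w(v)|^2}{4U}\sum_\alpha\Big(\frac{U_\alpha}U\Big)^{q-2}\ge\frac{|w(v)|^2}{4U}.
$$
On compact sets, $U_W$ is uniformly approximated by a maximum over finitely many families $(l_a)$. It is therefore a locally uniform limit of admissible norms.

For such a norm, apply Lemma 7(a) to $fw^{2j}$ with $j=\lfloor m/2\rfloor$. This polynomial equals $f$ on $W$. Let $\Pi$ be a weak limit point of the measures $\binom{m+2j+d}d|w|^{2j}d\sigma$. Then $\max_W|f|\le\int|f|\,d\Pi$. By Lemma 7(b), the mass of $\Pi$ is at most
$$
\frac{\Gamma(d/2+1)}{d!}\cdot\frac{\Gamma(j+1)}{\Gamma(j+1+d/2)}\prod_{i=1}^d(m+s_i),\qquad s_i:=2j+i .
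$$
By the duplication formula, the first factor is $2^{-d}\sqrt\pi/\Gamma(n/2)$. By log-convexity of $\Gamma$,
$$
\Big(\frac{\Gamma(j+1+d/2)}{\Gamma(j+1)}\Big)^2\ge\frac{\Gamma(j+1+d/2)\,\Gamma(j+\frac12+d/2)}{\Gamma(j+1)\,\Gamma(j+\frac12)}=\prod_{i=1}^d\frac{s_i}2 .
$$
Since $m\le s_i\le m+i$, we have $(m+s_i)^2/s_i=4m+(s_i-m)^2/s_i\le4m+i$. The AM–GM inequality now bounds the mass by
$$
\frac{\sqrt\pi}{\Gamma(n/2)}\,2^{-d/2}\Big(4m+\frac n2\Big)^{d/2}=\zeta(m,n).\qquad∎
$$

## 6 Numerical comparison

We evaluate the overheads for the twenty overlapping errors of the introduction, with $m=10^4$ and $M=21$. The common term $\ln(1/\delta)$ is omitted.

| Bound | Overhead (nats) |
|---|---|
| Adams et al. on the $2^{20}$ cells | not applicable, as $2^{20}>m$ |
| Volumetric argument, $\ln\binom{m+20}{20}$ | 141.9 |
| Theorem 1, $\ln\zeta(m,21)$ | 85.7 |
| For reference: 21 disjoint types, $\ln\xi(m,21)$ | 72.7 |

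## 7 Perspectives

The cost of controlling a linear family of weightings is bounded in terms of its dimension, however the underlying errors overlap. Theorem 1 is the form intended for numerical use. Our proofs give poor values for the constants in Theorems 2 and 3.

We have not proved that $\mathbb Ee^T\le\eta(m,n)$ for every linear model and every $m$. Proposition 4 gives this up to a factor $e^{O(n)}$ when $m\ge n$, up to a uniform factor $1+o(1)$ as $m\to\infty$, and exactly for each fixed model once $m$ is large. We conjecture that it always holds.

## Appendix A. Proof of Proposition 4(b)

### A.1 Local estimates

Write $\rho(p,q):=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. For integrable $p\ge0$, put
$$
\mathcal N_p(u):=\int\frac{|u|^2}{p+|u|}\,d\mu,\qquad\Lambda(p,r):=\{u\in V_{\mathbb C}:w(u)=0,\ \mathcal N_p(u)\le r\}.
$$
The set $\Lambda(p,r)$ is a convex body in a $d$-dimensional complex space, and is invariant under multiplication by $e^{\mathrm i\theta}$. For $s\ge1$ we have $\mathcal N_p(su)\le s^2\mathcal N_p(u)$. For $q\ge0$ and $w(u)=0$,
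$$
\mathcal N_p(q-p)\le4\rho(p,q)^2,\qquad\|p+u\|_1\le\|p\|_1+4\mathcal N_p(u),\qquad\rho(|p+u|,p)^2\le2\mathcal N_p(u).\tag{5}
$$
These follow, in order, from the pointwise bounds

- $(\sqrt p+\sqrt q)^2\le4(p+|q-p|)$;
- $|p+u|-p-\operatorname{Re}u\le\min(|u|^2/(2p),\,2|u|)$;
- $(\sqrt{|p+u|}-\sqrt p)^2\le\min(|u|^2/p,\,|u|)$.

Let $\Lambda$ be one of these sets, $f$ a polynomial and $\alpha>0$. By plurisubharmonicity, $|f(u)|^\alpha$ is at most the average of $|f|^\alpha$ over $u+\Lambda$. Hence
$$
\max_\Lambda|f|^\alpha\le\frac{4^d}{\operatorname{vol}(2\Lambda)}\int_{2\Lambda}|f|^\alpha .\tag{6}
$$

Below, $C$ is a universal constant that may change from line to line, and $W_R:=\{p\in K:m\rho(p,1)^2\le R\}$. This set is convex and spans $V$.

### A.2 The Shtarkov sum of a Hellinger ball

**Lemma 8.** *For $R\ge d$, we have $\mathbb E\max_{W_R}F\le(CR/d)^{d/2}$.*

*Proof.* We approximate $F$ by a polynomial of degree $O(R)$ and apply Proposition 5 to $W=W_R$. Let $|\cdot|_*$ be the norm whose unit ball is $\Lambda(1,4R/m)$. By (5), this ball contains $W-1$.

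*Comparison of norms.* Let $z=a+\mathrm iv$ satisfy $w(z)=1$ and $U_W(z)=1+t$. Take $y$ from Lemma 6. For every $\theta$, the vector $y-\operatorname{Re}(e^{\mathrm i\theta}z)$ lies in the cone generated by $W$. Taking $\theta=0$, $\pi$ and $\pm\arccos\frac1{1+t}$ gives $q_1,\dots,q_4\in W$ with
$$
y-a=tq_1,\qquad a=q_2+\tfrac t2(q_2-q_1),\qquad v=\tfrac12\sqrt{t(2+t)}\,(q_3-q_4).
$$
If $t=0$, then $y=a$ and Lemma 6 forces $v=0$, so these formulas still hold. They imply $|z-1|_*\le2(1+t)$.

Suppose $t\le1$. Put $\tau:=\max_k|\sqrt{q_k}-1|$, so that $\int\tau^2d\mu\le4R/m$.

- Where $\tau\ge1/10$, we have $|z|-a\le y-a=tq_1\le121t\tau^2$.
- Where $\tau<1/10$, we have $a\ge0.6$ and $v^2\le12t\tau^2$. So $|z|-a\le v^2/(2a)\le10t\tau^2$.

Integrating gives $\|z\|_1\le1+484tR/m$. Hence $\mathbb E|F(z)|\le e^{484tR}$ when $t\le1$.

*Truncation.* Expand $f(u):=F(1+u)=\sum_if_i(u)$ into homogeneous parts, and put $k:=\lceil1500R\rceil$. For $|u|_*\le8$, (5) gives $\mathbb E|f(u)|\le e^{1024R}\le2^k$. Cauchy's formula then gives $\mathbb E|f_i(u)|\le2^k(|u|_*/8)^i$ for all $u$. Writing $f_{\le k}:=\sum_{i\le k}f_i$, we obtain
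$$
\mathbb E|f(u)-f_{\le k}(u)|\le1\quad\text{whenever }|u|_*\le4.\tag{7}
$$
Consequently $\mathbb E|f_{\le k}(z-1)|$ is at most $1+e^{484tR}$ when $t\le1$. When $t\ge1$ it is at most $2^k\sum_{i\le k}((1+t)/4)^i$. In both cases it is at most $2(1+t)^{2k}$.

The polynomial $\tilde f(z):=w(z)^{2k}f_{\le k}(z/w(z)-1)$ is homogeneous of degree $2k$. By the above and continuity, $\mathbb E|\tilde f|\le2U_W^{2k}$ everywhere. Apply Proposition 5 to $\tilde f$, and (6) and (7) to the remainder. This gives
$$
\mathbb E\max_WF\le2\zeta(2k,n)+4^d .
$$
Stirling's formula completes the proof. ∎

### A.3 Localisation of the maximiser

Let $\hat p$ be a measurable maximiser of $F$ on $K$.

**Lemma 9.** *For $R>0$, we have $\mathbb P(\hat p\notin W_R)\le2^{15d}e^{-R/5}$.*

*Proof.* Put $r=R/m$ and $\Sigma=\{q\in K:\rho(q,1)^2=r\}$. The function $\ln F$ is concave on $K$ and $F(1)=1$. So $\hat p\notin W_R$ implies $\max_\Sigma F\ge1$.

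Choose a maximal set of points $p_i\in\Sigma$ with pairwise $\rho^2>2^{-9}r$. By convexity of $\rho^2$, every point of $p_i+2^{-13}(W_R-p_i)$ satisfies $\rho(\cdot,p_i)^2\le2^{-11}r$. These subsets of $W_R$ are therefore disjoint. Comparing volumes, there are at most $2^{13d}$ of them.

By (5), the sets $p_i+\Lambda_i$ with $\Lambda_i=\Lambda(p_i,2^{-7}r)$ cover $\Sigma$. For $z\in p_i+2\Lambda_i$, (5) gives $\|z\|_1\le1+r/8$ and $\rho(|z|,1)\ge\frac34\sqrt r$. Therefore
$$
\int|z|^{1/2}d\mu=\tfrac12\big(1+\|z\|_1-\rho(|z|,1)^2\big)\le1-r/5 .
$$
Now (6) with $\alpha=1/2$ gives $\mathbb E\max_{p_i+\Lambda_i}|F|^{1/2}\le4^de^{-R/5}$. Markov's inequality and a union bound finish the proof. ∎

*Proof of Proposition 4(b).* Put $R_i=2^id$. By Lemma 8, the event $\hat p\in W_{R_0}$ contributes at most $C^d$ to $\mathbb Ee^{\lambda T}$. By Hölder's inequality and the two lemmas, the event $\hat p\in W_{R_{i+1}}\setminus W_{R_i}$ contributes at most
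$$
\Big(\mathbb E\max_{W_{R_{i+1}}}F\Big)^\lambda\,\mathbb P(\hat p\notin W_{R_i})^{1-\lambda}\le\big(C\,2^{i/2}e^{-(1-\lambda)2^i/5}\big)^d .
$$
Sum over $i\ge0$, using $\sum_ix_i^d\le(\sum_ix_i)^d$ and $\sum_i2^{i/2}e^{-(1-\lambda)2^i/5}\le C(1-\lambda)^{-1/2}$. ∎

## Appendix B. Proof of Proposition 4(c) and (d)

Choose an Auerbach basis $b_1,\dots,b_d$ of $V_0$, so that
$$
\max_k|c_k|\le\Big\|\sum_kc_kb_k\Big\|_1\le\sum_k|c_k| .
$$
Volumes, determinants and the Euclidean norm $|\cdot|_2$ refer to the basis $1,b_1,\dots,b_d$, in which $w$ is the first coordinate. Put $\psi:=(1+\sum_k|b_k|)/n$, so that $\int\psi\,d\mu=1$. Implied constants depend only on $d$.

### B.1 The Fisher volume

*Proof of Proposition 4(c).* Define
$$
U_\epsilon(z):=\int r_\epsilon\,d\mu,\qquad r_\epsilon(\omega):=\big(|z(\omega)|^2+\epsilon^2\psi(\omega)^2|z|_2^2\big)^{1/2}.
$$
Off the origin, each derivative of $r_\epsilon$ is locally dominated by a multiple of $\psi$, so $U_\epsilon$ is smooth there. By (4), its complex Hessian dominates the form $v\mapsto\int|v|^2/(4r_\epsilon)\,d\mu$. By Cauchy–Schwarz, $U_\epsilon$ is admissible.

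As $\epsilon\downarrow0$, these forms increase to
$$
G_z(v):=\int\frac{|v(\omega)|^2}{4|z(\omega)|}\,d\mu .
$$
This limit is finite for almost every $z$, because $\int_{|z|_2\le1}|z(\omega)|^{-1}dz=O(1/\psi(\omega))$.

Define $\gamma_0$, $\Theta_0$ and $\chi_0$ as in Lemma 7, with $\|z\|_1$ and $G$ in place of $U$ and $g$. Fatou's lemma gives $\limsup_{\epsilon\downarrow0}\chi_{U_\epsilon}\le\chi_0\le1$. A second application, together with Lemma 7(b), gives
$$
\frac1{(2j+d)!}\int|w|^{2j}d\gamma_0\le\frac{\chi_0}{d!}\prod_{i=1}^j\frac{2i}{2i+d}=(\chi_0+o(1))\,\frac{\Gamma(d/2+1)}{d!}\,j^{-d/2}\tag{8}
$$
as $j\to\infty$.

Write $z=w(z)(a+\mathrm iv)$ with $a\in1+V_0$ and $v\in V_0$. The Jacobian is $|w|^{2d}$. After integrating out $w$, the left side of (8) becomes
$$
2\pi\Big(\frac2\pi\Big)^n\iint\|a+\mathrm iv\|_1^{-(2j+n)}\det G_{a+\mathrm iv}\,dv\,da .
$$
For $a\in\operatorname{int}K$ we have
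$$
\|a+\mathrm iv\|_1\le1+I_a(v)/2 .\tag{9}
$$
As $v\to0$, dominated convergence gives $\det G_{a+\mathrm iv}\to\det G_a$. Computing in the basis $a,b_1,\dots,b_d$ shows that $\det G_a=4^{-n}\det I_a$.

Restrict the integral to $a\in\operatorname{int}K$, rescale $v$ by $\sqrt{2j+n}$, and multiply (8) by $(2j)^{d/2}$. Fatou's lemma yields
$$
(2\pi)^{-d/2}J(V)\le\chi_0\,2^{d/2}\,\frac{\Gamma(d/2+1)}{d!},\qquad\text{that is,}\qquad J(V)\le\chi_0\,\frac{\pi^{n/2}}{\Gamma(n/2)} .
$$

Partition models attain $\pi^{n/2}/\Gamma(n/2)$, by the Dirichlet integral. Conversely, equality forces $\chi_0=1$, so $\Theta_0(z)=4\|z\|_1$ for almost every $z$. For such $z$, some non-zero $v\in V_{\mathbb C}$ satisfies
$$
\Big|\int v\,d\mu\Big|^2=\int|z|\,d\mu\int\frac{|v|^2}{|z|}\,d\mu .
$$
Equality in Cauchy–Schwarz means that $v$ is proportional to $|z|$. Hence $|z|\in V$ for almost every $z$, and by continuity for every $z$.

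In particular $(f-s)_+\in V$ for all $f\in V$ and $s\in\mathbb R$. As $V$ is finite-dimensional, each $f\in V$ takes essentially finitely many values, and the indicators of its level sets lie in $V$. Thus $V$ is spanned by indicators and closed under minima, so it is a partition model. ∎

### B.2 The uniform expansion

*Proof of Proposition 4(d).* By part (a), we may assume that $m$ exceeds a constant depending only on $d$. Put $\epsilon=m^{-1/3}$ and
$$
K_\epsilon:=\{p\in K:\ p+v\in K\text{ for all }v\in V_0\text{ with }\|v\|_1\le\epsilon\}.
$$
We bound the contributions of $K_\epsilon$ and $K\setminus K_\epsilon$ separately.

*The interior.* Let $p\in K_\epsilon$. Every $x\in V_0$ satisfies $|x|\le p\|x\|_1/\epsilon$ almost everywhere, and $\|x\|_1^2\le I_p(x)$. Consider the ball of all $u=x+\mathrm iv$ with $x,v\in V_0$ and $m(I_p(x)+I_p(v))\le\ln^2m$. On this ball $|x|\le\beta p$, where $\beta:=m^{-1/6}\ln m$. Thus $a:=p+x$ lies in $\operatorname{int}K$, and $I_a=(1+O(\beta))I_p$ as quadratic forms.

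The Gaussian density
$$
(m/2\pi)^d\det I_p\;e^{-m(I_p(x)+I_p(v))/2}
$$
gives the ball mass $1-O(1/m)$. Both the density and the ball are invariant under $u\mapsto e^{\mathrm i\theta}u$. Apply the mean value property to the entire function $F(p+u)\exp(\frac m2\int u^2/p\,d\mu)$, take absolute values, and replace $I_p$ by $I_a$. This gives
$$
F(p)\le\big(1+O(\beta\ln^2m)\big)\Big(\frac m{2\pi}\Big)^d\int_{\operatorname{int}K}\int_{V_0}|F(a+\mathrm iv)|\,\det I_a\;e^{-mI_a(v)}\,dv\,da .
$$
The right side does not depend on $p$. By (9), $\mathbb E|F(a+\mathrm iv)|\le e^{mI_a(v)/2}$. Integrating over $v$ gives
$$
\mathbb E\max_{K_\epsilon}F\le\big(1+O(m^{-1/7})\big)(m/2\pi)^{d/2}J(V).\tag{10}
$$

*The boundary layer.* Choose a maximal set $p_1,\dots,p_L$ in $K\setminus K_\epsilon$ with pairwise $\rho^2>25/m$. By (5), the sets $p_i+\Lambda(p_i,100/m)$ cover the layer. By (5) and (6), $\mathbb E\max|F|=O(1)$ on each of them. It remains to bound $L$, which we do by pairing primal and dual volumes, as in classical estimates of affine surface area.

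Put $\tilde p_i:=p_i+\psi/m$ and $Z_i:=\{v\in V_0:\mathcal N_{\tilde p_i}(v)\le1/m\}$. Each $Z_i$ is a symmetric convex body. For $v\in Z_i$, (5) gives
$$
\rho(|\tilde p_i+v|,p_i)\le(\sqrt2+1)/\sqrt m ,
$$
so the sets $p_i+Z_i$ are disjoint. Cauchy–Schwarz gives $\|v\|_1^2\le(2+\|v\|_1)/m$, and hence $\|v\|_1\le2/\sqrt m$. The sets $p_i+Z_i$ therefore lie within distance $O(\epsilon)$ of $\partial K$. Since $K-1$ is a convex subset of $[-2,2]^d$,
$$
\sum_i\operatorname{vol}Z_i=O(\epsilon).\tag{11}
$$

Let $\Phi$ be a function on $1+V_0$ with gradient and Hessian
$$
\nabla\Phi(a)\cdot v=\int v\,\operatorname{sgn}(a)\ln\Big(1+\frac{m|a|}\psi\Big)d\mu,\qquad\nabla^2\Phi(a)(v)=\int\frac{v^2}{|a|+\psi/m}\,d\mu .
$$
It is strictly convex, so $\nabla\Phi$ is injective. On $p_i+Z_i$ we have $|a|\le3n\psi$, so the coordinates of $\nabla\Phi$ are $O(\ln m)$ there. Hence
$$
\sum_i\operatorname{vol}\nabla\Phi(p_i+Z_i)=O(\ln^dm).\tag{12}
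$$

Taylor's formula gives
$$
\Phi(p_i+v)-\Phi(p_i)-\nabla\Phi(p_i)\cdot v\ge\tfrac12\mathcal N_{\tilde p_i}(v),
$$
and the right side equals $1/(2m)$ on $\partial Z_i$. Let $Z_i^\circ$ be the polar body, and take $\phi\in Z_i^\circ/(3m)$. The left side minus $\phi\cdot v$ is positive on $\partial Z_i$ and zero at $v=0$, so it has a critical point in $Z_i$. Thus $\nabla\Phi(p_i+Z_i)$ contains a translate of $Z_i^\circ/(3m)$.

By John's theorem, $\operatorname{vol}Z_i\cdot\operatorname{vol}Z_i^\circ$ is bounded below by a positive constant depending only on $d$. Cauchy–Schwarz, (11) and (12) now give
$$
Lm^{-d/2}=O\Big(\sum_i\sqrt{\operatorname{vol}Z_i\cdot\operatorname{vol}\nabla\Phi(p_i+Z_i)}\Big)=O\big(\sqrt\epsilon\,\ln^{d/2}m\big)=O(m^{-1/7}).
$$
Adding this contribution to (10), and using the bound on $J(V)$ from part (c), proves part (d). ∎
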